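# The optimal rate of sub-sampled Newton methods with fewer samples than dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider least squares with $n$ Gaussian observations in dimension $p$, where the covariance has $r$ arbitrarily large eigenvalues and the others have condition number $\kappa$. Sub-sampled Newton methods with eigenvalue thresholding converge at a rate set by $\kappa$, provided the sub-sample is larger than $p$. We determine what a sub-sample of size $m\ll p$ is worth. In high dimension, with $\gamma=p/m$ and $r$ sufficiently large, the optimal number of full gradients for relative accuracy $\epsilon$ is
$$\frac{\sqrt\kappa\,\gamma^{1/4}}{\log\gamma}\,\log(1/\epsilon),$$
up to absolute constants. Standard preconditioning gives $\gamma^{1/2}$ in place of $\gamma^{1/4}/\log\gamma$. Our algorithm combines indefinite scaling matrices from two sub-samples, and it removes eigenvalues too small to produce an outlier in the sub-sampled Hessian. The lower bound holds for every adaptive, randomized method, with no limit on computation.

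## 1 Introduction

We study the problem
$$\underset{\theta\in\mathbb R^p}{\text{minimize}}\ \ f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad f_i(\theta)=\tfrac12\big(y_i-\langle x_i,\theta\rangle\big)^2,$$
for $n\gg p\gg1$. The gradient is $H\theta-b$, where $H=n^{-1}\sum_i x_ix_i^T$ and $b=n^{-1}\sum_i y_ix_i$. A sub-sampled Newton method takes steps
$$\theta^{t+1}=\theta^t-Q^t\nabla f(\theta^t),$$
with $Q^t$ computed from the sub-sampled Hessian $H_S=|S|^{-1}\sum_{i\in S}x_ix_i^T$.

The algorithm NewSamp of Erdogdu and Montanari [EM15] raises the small eigenvalues of $H_S$ to the $(r+1)$-th largest and inverts the result. Its rate depends on $\kappa=\lambda_{r+1}/\lambda_p$ in place of the full condition number. Although only $r$ directions need correction, the sample size suggested in [EM15] is $p\log p$. We ask how much of this rate can be obtained, by any method, from $m\ll p$ sampled Hessians.

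Put $\gamma=p/m$ and normalize $\lambda_{r+1}=1$. Over a flat bulk, an eigenvalue $\lambda\gg\gamma$ is estimated well, together with its eigenvector. For $\sqrt\gamma\ll\lambda\ll\gamma$, the matrix $H_S$ has an outlier whose eigenvector is mostly noise. Below $\sqrt\gamma$ there is no outlier [BBP05, Pau07]. We show that the sub-sample is worth as much as clipping the spectrum at a still lower level, $\sqrt\gamma/\log^2\gamma$. Our results are the following.

1. Every positive definite scaling matrix computed from the sub-sample alone leaves a condition number of order at least $\kappa\gamma$ in the worst case. This includes NewSamp with any rank.
2. There is a scaling matrix, applied with eight full gradients, that leaves a condition number $O(\kappa\sqrt\gamma/\log^2\gamma)$. Conjugate gradients then needs $O(T_*)$ gradients, where
$$T_*=\frac{\sqrt\kappa\,\gamma^{1/4}}{\log\gamma}\,\log(1/\epsilon).$$
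3. No method succeeds with fewer than a constant multiple of $T_*$ gradients. In particular, the logarithm in the denominator is sharp.

Section 2 describes the algorithm and Section 3 states the results. Section 4 gives three applications. The proofs are in the appendices.

### 1.1 Related work

The sample sizes of [EM15] were improved in [RM19, YLZ21] through spectral approximation of the Hessian. With $m<p$ rows, such an approximation needs a ridge of order $\gamma$, and leads to $O(\sqrt{\kappa\gamma}\log(1/\epsilon))$ accelerated iterations. The same factor $\gamma$ appears in Nyström preconditioning [FTU23, DMY24]. For $m>p$, Lacotte and Pilanci [LP20] find the best method within a class of preconditioned first-order iterations.

The closest work on the algorithmic side concerns negative regularization. LeJeune et al. [LPJ+24] show that a negatively shifted sample resolvent imitates a population resolvent, down to a ridge of order $\sqrt\gamma$ in our setting. Their equivalence holds entrywise, so it does not bound a condition number. Romanov, Zhang and Pilanci [RZP25] calibrate shifts through the empirical Stieltjes transform. We use both ideas. Subedi, Snahoshchenko and Zhao [SSZ26], building on [Zha26], pass the limit of negative shifts with a finite-time filter. They reduce the bias of a direction averaged over many independent sketches. Here the total number of sampled rows is fixed, and the noise is removed with gradients.

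We also use the splitting of a Gram matrix into a low-rank part and a nearly scalar part [TB23], rational Chebyshev functions [BEZ94], and the form of a two-level preconditioner [Xu92]. Kong and Valiant [KV17] showed that spectral moments can be estimated when eigenvectors cannot, and our filter rests on a related phenomenon.

Lower bounds for matrix-vector queries without samples appear in [SER18, BHSW20, DEM26]. Those of [AS15, AS17] allow an approximate Hessian or individual Hessians, but these are chosen adversarially and the updates are restricted. We know of no earlier lower bound for unrestricted methods that see both random rows and exact gradients. Our proof takes the adaptive Wishart decomposition from [BHSW20] and the tridiagonal example from [Nes04]. Its new step shows that the overlap of any iterate with a hidden eigenvector is a bounded analytic function of the eigenvalue.

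## 2 CrossSamp: A Newton method via two sub-samples and indefinite scaling

We write $\|v\|_B^2=v^TBv$. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

Take disjoint index sets $S_1,S_2$ of size $m$, chosen independently of the data. Let $X_i\in\mathbb R^{m\times p}$ hold the rows in $S_i$, divided by $\sqrt m$, so that $H_{S_i}=X_i^TX_i$. For a level $s>0$, let $z<\lambda_{\min}(X_iX_i^T)$ be the unique solution of $m^{-1}\operatorname{tr}(X_iX_i^T-zI)^{-1}=1/s$. Define
$$Q_i(s)=\frac1s\Big(I-X_i^T(X_iX_i^T-zI)^{-1}X_i\Big).\tag{2.1}$$
This is a spectral function of $H_{S_i}$. When $z>0$, it is negative definite on the span of the sampled rows.

A step with $Q_i(s)$ removes about a fraction
$$\psi_s(\lambda)=\frac{\lambda}{\lambda+s}$$
of the error along a leading eigenvector with eigenvalue $\lambda$. It also adds noise of relative size $\sqrt\gamma/s$. The lowest usable level is therefore $\tau=C_0\sqrt\gamma$, where $C_0$ is a sufficiently large absolute constant.

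To go lower, we combine several levels. Set
$$k=\Big\lceil \tfrac1{600}\log_{10}\gamma\Big\rceil,\qquad \sigma=\frac{\tau}{k^2},\qquad s'=\gamma^{2/3},\qquad s''=\gamma^{4/5},\qquad s_j=\tau\Big(1+\frac j{3k}\Big).$$
Lemma B.3 gives explicit coefficients $c_1,\dots,c_{3k}$ such that $\pi=\psi_{s'}^2\sum_jc_j\psi_{s_j}$ satisfies
$$|1-\pi(\lambda)|\le7\min\big\{1,\sqrt{\sigma/\lambda}\big\}\quad(\lambda>0),\qquad \sum_j|c_j|\le10^{6k}(s'/\tau)^2.\tag{2.2}$$
These large coefficients amplify the noise. However, the noise directions of two independent sub-samples are nearly orthogonal, so one sub-sample can remove the noise of the other.

> **Algorithm 1: CrossSamp**
>
> **Input:** the rows in $S_1,S_2$, and a number of iterations.
>
> 1. Define, as operators,
> $$F=Q_1(s')\,H\Big(\sum_{j=1}^{3k}c_jQ_2(s_j)\Big)H\,Q_1(s'),\qquad G=F+Q_1(s'')(I-HF).$$
> 2. With $Q_0=(I+H_{S_1}/\gamma)^{-1}$, define
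> $$P=G^THG+\sigma^{-1}(I-HG)^TQ_0(I-HG).$$
> 3. Run conjugate gradients on $f$ from $\theta^0=0$, with preconditioner $P$.
>
> **Output:** the last iterate $\hat\theta$.

A product $Hv=\nabla f(v)-\nabla f(0)$ costs one gradient, and $G$ or $G^T$ costs three. We compute $Pg$ with eight, as
$$h=\sigma^{-1}Q_0(g-HGg),\qquad Pg=h+G^TH(Gg-h).$$
After two singular value decompositions, costing $O(m^2p)$, each iteration takes $O(np)$ operations.

## 3 Theoretical results

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of a covariance matrix $\Sigma$.

**Assumption 1 (Gaussian design).** The rows $x_i$ are i.i.d. $N(0,\Sigma)$, and $n\ge16p$.

**Assumption 2 (Few large eigenvalues).** We have $\lambda_{r+1}\le1$ and $\lambda_p\ge1/\kappa$.

The bound $1$ fixes the scale. Nothing is assumed about $\lambda_1,\dots,\lambda_r$, and the operator $P$ depends on neither $r$ nor $\kappa$.

An *$(m,T)$-method* reads at most $m$ rows $x_i$, and hence their Hessians, and evaluates $\nabla f$ at most $T$ times. It has no other access to the data. It may be randomized, choose rows and query points adaptively, and compute without limit. This covers both sub-sampling schemes of [EM15], with $m$ the total number of rows used. The method *succeeds* if its output satisfies
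$$\|\hat\theta-\theta_*\|_H\le\epsilon\|\theta_*\|_H,\qquad\theta_*=H^{-1}b.$$
Every $b\in\mathbb R^p$ arises from some responses, for instance $y_i=\langle x_i,H^{-1}b\rangle$. We write $\operatorname{cond}$ for the ratio of the largest to the smallest eigenvalue.

### 3.1 Scaling matrices computed from the sub-sample alone

**Proposition 3.1.** *Fix $\kappa\ge1$, $r\ge1$ and $\gamma\ge8$. Let $p\to\infty$ and $p/m\to\gamma$ under Assumption 1. There is a random $\Sigma$ satisfying Assumption 2 such that any positive definite matrix $Q$ computed from $x_1,\dots,x_m$ has $\operatorname{cond}(QH)\ge c\kappa\gamma$, with probability tending to one.*

Thus a better thresholding or shrinkage rule cannot remove the factor $\gamma$ from the condition number.

### 3.2 Convergence rate of CrossSamp

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$, and let the rows of $R_0\in\mathbb R^{r\times p}$ be the corresponding orthonormal eigenvectors. For a matrix $B$, write $\widetilde B=\Sigma^{1/2}B\Sigma^{1/2}$.

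**Lemma 3.2.** *Let Assumptions 1 and 2 hold, with $\gamma=p/m\ge C$ and $1\le r\le m^2/p$. With probability at least $1-Ce^{-m^2/p}$,*
$$\big\|\widetilde Q_1(s)-R_0^T\psi_s(\Lambda)R_0\big\|\le C\big(\tau/s+\gamma^{-1/2}\big)\quad\text{for all }s\ge\tau,$$
$$\big\|\widetilde F-R_0^T\pi(\Lambda)R_0\big\|\le C\gamma^{-47/300}.$$

By (2.2), $F$ acts like the inverse Hessian on all eigenvalues well above $\sigma$.

**Theorem 3.3.** *Under the assumptions of Lemma 3.2, with probability at least $1-Ce^{-m^2/p}$,*
$$\operatorname{cond}(PH)\le C\,\frac{\kappa\sqrt\gamma}{\log^2\gamma}.$$
*On this event, for every $b$ and every $\epsilon\le1/2$, CrossSamp succeeds with $2m$ rows and at most $CT_*$ gradients.*

The factor two in the number of rows affects only the constants.

### 3.3 A lower bound for all methods

Put $\rho=\sqrt\gamma/20$, and fix a symmetric $d\times d$ matrix $A$ with $0\prec A\preceq(\rho/2)I$. Let $O\in\mathbb R^{p\times d}$ be uniformly distributed among matrices with orthonormal columns, and let $g\sim N(0,I_p)$ be independent of it. Set
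$$\Sigma_0=I+O(A-I)O^T,\qquad b=Oe_1+\frac g{\sqrt{p\rho}},\qquad\Sigma=\frac{X_0^TX_0}{16p},\tag{3.1}$$
where, given $(O,g)$, the matrix $X_0$ has $16p$ independent $N(0,\Sigma_0)$ rows. The design is then drawn from $N(0,\Sigma)$.

Without samples, $T$ steps of a Krylov method produce a polynomial of degree $T$ in the Hessian. The next lemma is the corresponding statement for arbitrary methods with samples.

**Lemma 3.4.** *Fix $\gamma\ge C$, $A$ and $T$. Let $p\to\infty$ with $p/m\to\gamma$ and $n\ge16p$. For any $(m,T)$-method applied to (3.1), the distance from $O^T\hat\theta/\|\hat\theta\|_{\Sigma_0}$ to the set*
$$\Big\{\phi(A)e_1:\ \phi\text{ analytic on }|a|\le\rho,\ \ \sup_{|a|\le\rho}|\phi(a)|\le\gamma^{T+1}\Big\}$$
*tends to zero in probability. Here $0/0=0$.*

On the spectrum of $A$, such a function is close to a polynomial of degree $O(T\log\gamma)$. The sub-sample can therefore make each gradient worth at most $O(\log\gamma)$ Krylov steps.

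**Theorem 3.5.** *Fix $\kappa\ge4$, $\gamma\ge C$, $\epsilon\le c$ and $r\ge\sqrt\kappa\,\gamma^{1/4}\log(1/\epsilon)$. Let $p\to\infty$ and $p/m\to\gamma$ under Assumption 1. For any sequence of $(m,T)$-methods with $T\le cT_*$, there are covariances $\Sigma$ satisfying Assumption 2, and vectors $b$, for which the probability of success tends to zero.*

In this limit $m^2/p\to\infty$, so Theorem 3.3 applies and the two bounds match. The ratio $n/p$ may grow arbitrarily fast. Some lower bound on $r$ is necessary, because plain conjugate gradients needs only $r+O(\sqrt\kappa\log(1/\epsilon))$ steps [AL86].

## 4 Examples

### 4.1 Generalized linear models

Let $f_i(\theta)=\Phi(\langle x_i,\theta\rangle)-y_i\langle x_i,\theta\rangle$, with $0<\Phi_-\le\Phi''\le\Phi_+$. Keep the notation $H$ for the Gram matrix, and build $P$ as before. Then $\Phi_-H\preceq\nabla^2f(\theta)\preceq\Phi_+H$ for all $\theta$.

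On the event of Theorem 3.3, accelerated gradient descent [Nes04] in the norm $\|\cdot\|_{P^{-1}}$ reduces the objective gap by a factor $\epsilon$ in $O(\sqrt{\Phi_+/\Phi_-}\,T_*)$ iterations, from any starting point. Each iteration uses one gradient and eight products with $H$.

### 4.2 Fresh sub-samples at every iteration

Suppose that a method may read $p/\bar\gamma$ new rows with each gradient. After $T$ gradients it has $\gamma=\bar\gamma/T$, and Theorem 3.5 applies. Conversely, it can collect rows for the first half of its run and use CrossSamp for the second half.

Fix $\kappa$ and $\epsilon$ as in Theorem 3.5, and take $r$ large enough. For large $\bar\gamma$, the optimal number of gradients as $p\to\infty$ is then of order $\bar\gamma^{1/5}/(\log\bar\gamma)^{4/5}$.

### 4.3 Gaussian sketches of an arbitrary design

For any design, the rows of a normalized Gaussian sketch are i.i.d. $N(0,H)$. Theorems 3.3 and 3.5 hold for methods that see $m$ such rows, with Assumption 2 imposed on $H$ itself. The proofs are the same with $\Sigma=H$: take $W=W'=I$ in Appendix A.2, and omit the simulation of products in Step 1 of Appendix A.4.

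## 5 Conclusion

We determined, up to absolute constants, how many gradients are needed when the Hessian is sampled on fewer rows than dimensions. For preconditioning, a sub-sample is useful well beyond the range in which it estimates eigenvectors, and by a factor $\log^2\gamma$ beyond the range in which it shows outliers.

The constants in Theorem 3.3 are very large, and we assume exact arithmetic. CrossSamp identifies the optimal order; we do not claim that it is practical as stated. The lower bound is asymptotic in $p$. Non-Gaussian designs, ranks above $m^2/p$, and methods that also see individual gradients are not covered.

## A Proofs of theorems and lemmas

Put $W=\Sigma^{-1/2}H\Sigma^{-1/2}$. By Lemma B.1(i), with probability at least $1-2e^{-n/32}$,
$$\tfrac14I\preceq W\preceq4I.\tag{A.1}$$
In asymptotic statements, "with high probability" means with probability tending to one.

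### A.1 Proof of Proposition 3.1

Let $u,u'$ be a uniformly random orthonormal pair, and take
$$\Sigma=I+(\gamma/8-1)uu^T+(1/\kappa-1)u'u'^T.$$
Let $X$ hold the $m$ unscaled rows. With high probability $XX^T\succeq0.4\,pI$, by Lemma B.1(i) applied on the complement of $u,u'$. Also $\|Xu\|^2$ and $\|Xu'\|^2$ are at most $(1+o_P(1))p/8$. Hence the projections of $u$ and $u'$ on $\ker X$ have squared norm at least $2/3$. Given $X$, each projection has a uniformly distributed direction in $\ker X$, because the prior and the likelihood are invariant under rotations of that space.

Let $\nu$ be a median eigenvalue of $Q$. The eigenvectors with eigenvalue at least $\nu$ span a space that meets $\ker X$ in dimension at least $p/2-m\ge(3/8-o(1))p$. The same holds for the eigenvalues at most $\nu$. Therefore, with high probability,
$$u^TQu\ge\nu/5,\qquad u'^TQ^{-1}u'\ge1/(5\nu).$$
It follows that $\|\widetilde Q\|\ge\gamma\nu/40$ and $\|\widetilde Q^{-1}\|\ge\kappa/(5\nu)$. Now apply (A.1). ∎

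### A.2 Proof of Lemma 3.2

Here $\mathcal O(\eta)$ denotes a matrix of operator norm at most $C\eta$, and $\delta=\gamma^{-1/2}$. Let $\Sigma_-=\Sigma-R_0^T\Lambda R_0$ and $z_0=\operatorname{tr}(\Sigma_-)/m$. Then $\|\Sigma_-\|\le1$ and $z_0\le\gamma$.

For $i=1,2$, write $X_i=m^{-1/2}Z_i\Sigma^{1/2}$ with $Z_i$ standard Gaussian, and set
$$Y_i=\frac{Z_iR_0^T}{\sqrt m},\qquad R_i=\frac{Z_i\Sigma_-}{\tau\sqrt m},\qquad N_i=\frac{Z_i\Sigma_-Z_i^T}m-z_0I.$$
The matrices $Y_i$ and $N_i$ are independent, and
$$X_iX_i^T=Y_i\Lambda Y_i^T+z_0I+N_i,\qquad X_i\Sigma^{1/2}=Y_i\Lambda R_0+\tau R_i.\tag{A.2}$$

*Step 1: concentration.* With probability at least $1-Ce^{-m/\gamma}$, we have (A.1) and
$$\|N_i\|\le\tau/8,\qquad\|R_i\|\le1,\qquad R_0WR_0^T=I+\mathcal O(\delta),\tag{A.3}$$
$$\big\|Y_i^TN_i^lY_i-m^{-1}\operatorname{tr}(N_i^l)I\big\|\le C(1+l)\,\delta\,\|N_i\|^l\quad\text{for all }l\ge0,\tag{A.4}$$
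$$R_iWR_j^T=\mathcal O(\delta)\quad\text{for distinct }i,j\in\{0,1,2\}.\tag{A.5}$$

The bounds (A.3) follow from Lemma B.1(i) and (ii) when $C_0$ is large. For (A.4), condition on $N_i$, apply Lemma B.1(ii) with $u=m/\gamma+l$, and use $1\le r\le m/\gamma$. The failure probabilities are summable in $l$.

For (A.5), assume by symmetry that $j\ne0$, and write $W=W'+Z_j^TZ_j/n$. Both $W'$ and $R_i$ are independent of $Z_j$. If $B$ is independent of $Z_j$ and has at most $m$ rows, then $\|BZ_j^T\|\le3\sqrt m\|B\|$ with probability at least $1-2e^{-m/2}$. Taking $B=R_iW'\Sigma_-$ and $B=R_i$, and using $\|Z_j\|\le3\sqrt p$, we obtain
$$\|R_iWR_j^T\|\le C/\tau+C\sqrt{mp}/n\le C\delta.$$

*Step 2: one level.* Fix $s\ge\tau$ and drop the index $i$. All eigenvalues of $XX^T$ are at least $z_0-\tau/8$, and at least $m-r$ of them are at most $z_0+\tau/8$. So the increasing function $z\mapsto m^{-1}\operatorname{tr}(XX^T-zI)^{-1}$ is below $1/s$ at $z_0-2s$ and above $1/s$ at $z_0-s/2$. The shift in (2.1) thus satisfies $s/2\le z_0-z\le2s$.

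Put $E=(z_0-z)I+N$ and $K=XX^T-zI=E+Y\Lambda Y^T$. Then $\|N\|\le(z_0-z)/4$ and $0\prec E^{-1}\preceq(3/s)I$. Expanding $E^{-1}$ in powers of $N$ and using (A.4) gives
$$Y^TE^{-1}Y=m^{-1}\operatorname{tr}(E^{-1})I+\mathcal O(\delta/s).$$
The matrix $E^{-1}-K^{-1}$ has rank at most $r$ and lies between $0$ and $E^{-1}$. Since $m^{-1}\operatorname{tr}K^{-1}=1/s$, we get $sY^TE^{-1}Y=I+\mathcal O(\delta)$. Hence
$$D:=(\Lambda^{-1}+Y^TE^{-1}Y)^{-1}\quad\text{satisfies}\quad D/s=\psi_s(\Lambda)+\mathcal O(\delta).$$

The Woodbury identities read
$$\Lambda-\Lambda Y^TK^{-1}Y\Lambda=D,\qquad\Lambda Y^TK^{-1}=DY^TE^{-1},\qquad K^{-1}=E^{-1}-E^{-1}YDY^TE^{-1}.$$
Substituting them and (A.2) into (2.1) gives
$$s\widetilde Q(s)=J^TDJ-\tau^2R^TE^{-1}R+\Sigma_-,\qquad J=R_0-\tau Y^TE^{-1}R.$$
We restore the index. Since $1/s\le\delta$,
$$\widetilde Q_i(s)=J_{i,s}^T\psi_s(\Lambda)J_{i,s}+R_i^T\mathcal O(\tau^2/s^2)R_i+\mathcal O(\delta),\qquad J_{i,s}=R_0+\mathcal O(\tau/s)R_i.\tag{A.6}$$
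This proves the first claim.

*Step 3: two sub-samples.* By (A.3), (A.5) and (A.6),
$$R_0W\widetilde Q_1(s')=\psi_{s'}(\Lambda)J_{1,s'}+\mathcal O(\delta),\qquad R_2W\widetilde Q_1(s')=\mathcal O(\delta).$$
Inserting (A.6) for the second sub-sample, we find
$$\widetilde Q_1(s')\,W\,\widetilde Q_2(s_j)\,W\,\widetilde Q_1(s')=J_{1,s'}^T\,(\psi_{s'}^2\psi_{s_j})(\Lambda)\,J_{1,s'}+\mathcal O(\delta).$$
Multiply by $c_j$ and sum. Since $|\pi|\le8$,
$$\widetilde F=R_0^T\pi(\Lambda)R_0+\mathcal O\Big(\tau/s'+\delta\sum_j|c_j|\Big).$$
We have $10^{6k}\le10^6\gamma^{1/100}$. By (2.2), the error is at most $C\gamma^{-1/6+1/100}=C\gamma^{-47/300}$. ∎

### A.3 Proof of Theorem 3.3

Work on the event of Step 1 above. For every $v$,
$$\|X_1v-Y_1\Lambda^{1/2}R_0v\|^2\le(z_0+\|N_1\|)\|v\|^2\le2\gamma\|v\|^2.$$
The singular values of $Y_1$ lie in $[1/2,2]$, by (A.4) with $l=0$. The triangle inequality then gives
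$$c(I+\Sigma/\gamma)^{-1}\preceq Q_0\preceq C(I+\Sigma/\gamma)^{-1}.\tag{A.7}$$
For $g\in\mathbb R^p$, put $g'=(I-HG)g$. Then
$$g^TPg=\|g-g'\|_{H^{-1}}^2+\sigma^{-1}\|g'\|_{Q_0}^2.\tag{A.8}$$

Since $\sigma\le\gamma$, both $H^{-1}$ and $\sigma^{-1}Q_0$ dominate $c(\Sigma+\sigma I)^{-1}$. By (A.8) and the triangle inequality,
$$P\succeq c(\Sigma+\sigma I)^{-1}\succeq\frac c{1+\kappa\sigma}H^{-1}.$$

For the upper bound, let $u=\Sigma^{-1/2}g$ have norm one. Since $I-HG=(I-HQ_1(s''))(I-HF)$, we have $\Sigma^{-1/2}g'=u_2$, where
$$u_1=(I-W\widetilde F)u,\qquad u_2=(I-W\widetilde Q_1(s''))u_1.$$
Lemma 3.2 and (A.3) give $\|u_1\|,\|u_2\|\le C$, and
$$R_0u_1=(I-\pi(\Lambda))R_0u+\mathcal O(\gamma^{-47/300}),\qquad R_0u_2=s''(\Lambda+s''I)^{-1}R_0u_1+\mathcal O(\gamma^{-3/10}).$$
We use (A.7), together with $\sqrt\lambda\,|1-\pi(\lambda)|\le7\sqrt\sigma$ and $\sqrt\lambda\,s''/(\lambda+s'')\le\sqrt{s''}$, to obtain
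$$\|g'\|_{Q_0}\le C\|u_2\|+C\big\|\min(\Lambda,\gamma)^{1/2}R_0u_2\big\|\le C\big(1+\sqrt\sigma+\gamma^{73/300}+\gamma^{1/5}\big).$$
The right side is at most $C\sqrt\sigma$, because $\sqrt\sigma$ is of order $\gamma^{1/4}/\log\gamma$. Both terms of (A.8) are therefore bounded, and $P\preceq CH^{-1}$.

Thus $\operatorname{cond}(PH)\le C(1+\kappa\sigma)\le C\kappa\sqrt\gamma/\log^2\gamma$. After $t$ iterations, conjugate gradients has relative error at most $2\exp(-2t/\sqrt{\operatorname{cond}(PH)})$ in the norm $\|\cdot\|_H$. Each iteration uses nine gradients. ∎

### A.4 Proof of Lemma 3.4

We give $b$ to the method for free, so that gradients are equivalent to products with $H$. The rows are exchangeable given $(O,b,\Sigma,H)$. We may therefore assume that the method reads the first $m$ rows, and that it does so at the start. Constants hidden in $O_P$ and $o_P$ may depend on $\gamma$, $A$ and $T$.

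*Step 1: reduction to $X_0$.* Let $X$ consist of the first $m'=m+T$ rows of $X_0$. We simulate the method from $b$, $X$ and $T$ products with $\Sigma$, preserving the joint law of $(O,\hat\theta)$.

If $\Omega\in\mathbb R^{m'\times16p}$ is standard Gaussian, the rows of $\Omega X_0/\sqrt{16p}$ are i.i.d. $N(0,\Sigma)$ given $(O,b,X_0)$. Write $\Omega=[\Omega_0,\,0]U$, where $\Omega_0=(\Omega\Omega^T)^{1/2}$ and $U$ is an independent Haar orthogonal matrix. The matrix $UX_0$ has the same conditional law and the same Gram matrix as $X_0$. Hence the rows of $\Omega_0X/\sqrt{16p}$ are i.i.d. $N(0,\Sigma)$ given $(O,b,\Sigma)$.

Use $m$ of these vectors as the sampled rows. The remaining part of $nH$ is Wishart with covariance $\Sigma$. Lemma B.2 generates each product with it from one product with $\Sigma$ and one further $N(0,\Sigma)$ vector. This completes the simulation.

Given $X$, products with $\Sigma$ are equivalent to products with
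$$K=X_0^TX_0-X^TX\sim\mathcal W(\nu,\Sigma_0),\qquad\nu=16p-m'.$$
Condition on all auxiliary randomness. We may take the queries $v_1,\dots,v_T$ to be orthonormal, and add one more orthonormal vector so that $\hat\theta\in\operatorname{span}(v_1,\dots,v_{T+1})$. The data $\mathcal D_t=(b,X,Kv_1,\dots,Kv_t)$ determine $v_1,\dots,v_{t+1}$. Let $w_l,\chi_l,\xi_l,\zeta_l$ be given by Lemma B.2 for $K$, with $\Gamma=\Sigma_0$.

*Step 2: the posterior of $O$.* Fix $t\le T$. Put $V=[v_1,\dots,v_t]$ and $N=KV(V^TKV)^{-1}V^TK$, both determined by $\mathcal D_t$. The density of $\mathcal W(\nu,\Sigma_0)$ with respect to $\mathcal W(\nu,I)$ is
$$\det(\Sigma_0)^{-\nu/2}\exp\big(-\tfrac12\operatorname{tr}[(\Sigma_0^{-1}-I)K]\big).$$
The likelihood of the first $t$ answers is the conditional expectation of this density under $\mathcal W(\nu,I)$. Under that law, $K-N$ is conditionally $\mathcal W(\nu-t,I-VV^T)$, by Lemma B.2. Integrating it out produces the factor
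$$\det(V_\perp^T\Sigma_0^{-1}V_\perp)^{-(\nu-t)/2}=\big(\det(V^T\Sigma_0V)/\det\Sigma_0\big)^{-(\nu-t)/2},$$
where $V_\perp$ completes $V$ to an orthogonal matrix. Since $\det\Sigma_0=\det A$ is constant, the density of $O$ given $\mathcal D_t$ is proportional to $e^h$, with
$$h=-\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(X^TX+N)\big]-\tfrac{\nu-t}2\log\det(V^T\Sigma_0V)+p\rho\langle b,Oe_1\rangle.$$

*Step 3: integration by parts.* Diagonalize $A=\sum_ja_ju_ju_j^T$, and put $o_j=Ou_j$ and $\beta_j=\langle u_j,e_1\rangle$. Then
$$\Sigma_0=I+\sum_j(a_j-1)o_jo_j^T,\qquad Oe_1=\sum_j\beta_jo_j.$$
Fix $j$ and write $a,o,\beta$ for $a_j,o_j,\beta_j$. Given $\mathcal D_t$ and the other $o_i$, the vector $o$ has density proportional to $e^h$ on a sphere of dimension $p-d$.

Let $v$ be a bounded $\mathcal D_t$-measurable vector. On this sphere, $\varphi(o)=\langle o,v\rangle$ has gradient $v^\perp:=(I-OO^T)v$ and Hessian $-\varphi I$. Define
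$$\Psi=e^{-h}\operatorname{div}(e^h\nabla\varphi)=-(p-d)\langle o,v\rangle+\langle\nabla h,v^\perp\rangle.$$
Integration by parts under the conditional law gives
$$\mathbb E\Psi^2=-\mathbb E\langle\nabla\Psi,\nabla\varphi\rangle\le\|v\|^2\big(p+\sup\|\nabla h\|+\sup\|\nabla^2h\|\big).$$
The suprema are $O_P(p)$. Indeed, $\|X^TX+N\|\le\|X_0\|^2=O_P(p)$, $\|b\|=O_P(1)$, and $V^T\Sigma_0V$ is bounded below uniformly in $O$. Hence $\Psi=O_P(\sqrt p)$.

Moving $o$ in the direction $v^\perp$ changes $\Sigma_0$ at the rate $(a-1)(v^\perp o^T+o\,v^{\perp T})$. Consequently,
$$\langle\nabla h,v^\perp\rangle=\frac{a-1}a\,o^T\Big[X^TX+\sum_{l\le t}\big(\zeta_l\zeta_l^T-(\nu-t)\Sigma_0w_lw_l^T\Sigma_0\big)\Big]v^\perp+\sqrt{p\rho}\,\beta\langle g,v^\perp\rangle.$$
Since $O^TX^TXO=m'A+O_P(\sqrt p)$, we have
$$o^TX^TXv^\perp=\langle o,X^TXv\rangle-m'a\langle o,v\rangle+O_P(\sqrt p).$$
Next, $\zeta_l=\chi_l\Sigma_0w_l+\xi_l$, where $\chi_l^2=\nu+O_P(\sqrt p)$, $\langle o,\xi_l\rangle=O_P(1)$ and $\|\zeta_l\|=O_P(\sqrt p)$. The $l$-th term of the sum therefore contributes $a\chi_l\langle o,w_l\rangle\langle\xi_l,v^\perp\rangle+O_P(\sqrt p)$ to $o^T[\cdots]v^\perp$.

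Dividing $\Psi=O_P(\sqrt p)$ by $p$, we arrive at
$$\langle o,L(a)v\rangle=\beta\sqrt{\frac\rho p}\,\langle g,v^\perp\rangle+(a-1)\sum_{l\le t}\frac{\chi_l}p\langle\xi_l,v^\perp\rangle\langle o,w_l\rangle+o_P(1),\tag{A.9}$$
where
$$L(a)=\Big(1+\frac{a-1}\gamma\Big)I-\frac{a-1}a\,\frac{X^TX}p.$$

*Step 4: inverting $L(a)$ on a disc.* Write $X=Z\Sigma_0^{1/2}$, so that $XX^T=ZZ^T+ZO(A-I)O^TZ^T$. By Lemma B.1(i), with high probability
$$\|XX^T/p-I\|\le3/\sqrt\gamma,\qquad\|Z\|^2\le4\lambda_{\min}(XX^T).$$
We work on this event.

Let $a$ be complex with $|a|\le\rho$. On $\ker X$, the matrix $L(a)^{-1}$ is the scalar $\eta(a)=(1+(a-1)/\gamma)^{-1}$, of modulus at most $2$. On an eigenvector of $X^TX/p$ with nonzero eigenvalue $1+e$, it equals
$$\frac a{1-(a-1)e+a(a-1)/\gamma}.$$
The denominator is within $0.31$ of one. Thus $L(a)^{-1}$ extends analytically to the whole disc, with norm at most $2\rho$.

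Let $\Pi$ project on the row space of $X$. Then $\|\Pi v\|=\|(XX^T)^{-1/2}Xv\|\le2\|v\|_{\Sigma_0}$, and $\|v^\perp\|\le\|v\|_{\Sigma_0}$. Since $L(a)^{-1}v=\eta(a)v+(L(a)^{-1}-\eta(a)I)\Pi v$,
$$\big\|(L(a)^{-1}v)^\perp\big\|\le10\rho\,\|v\|_{\Sigma_0}.\tag{A.10}$$

*Step 5: induction.* We claim that, uniformly over $v\in\operatorname{span}(v_1,\dots,v_{t+1})$ with $\|v\|_{\Sigma_0}\le1$,
$$\langle o_j,v\rangle=\beta_j\phi_v(a_j)+o_P(1)\quad\text{for all }j,$$
where, with high probability, $\phi_v$ is analytic and bounded by $\gamma^{t+1}$ on the disc.

Assume the claim for all smaller $t$. It then holds for $w_1,\dots,w_t$, with $|\phi_{w_l}|\le\gamma^l$. Apply (A.9) to the $\mathcal D_t$-measurable vectors $L(a_j)^{-1}v_i$, for $i\le t+1$. The identity is linear, and $v$ has bounded coefficients in the basis $(v_i)$, so it also holds for $L(a_j)^{-1}v$. This gives the required representation with
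$$\phi_v(a)=\sqrt{\frac\rho p}\;g^T(L(a)^{-1}v)^\perp+(a-1)\sum_{l\le t}\frac{\chi_l}p\,\xi_l^T(L(a)^{-1}v)^\perp\,\phi_{w_l}(a).$$
With high probability $\|g\|\le2\sqrt p$, $\|\xi_l\|\le2\sqrt p$ and $\chi_l\le5\sqrt p$. By (A.10),
$$|\phi_v(a)|\le200\rho^2\sum_{l=0}^t\gamma^l=\frac\gamma2\sum_{l=0}^t\gamma^l\le\gamma^{t+1}.$$
This proves the claim. Finally, $O^Tv=\sum_j\langle o_j,v\rangle u_j=\phi_v(A)e_1+o_P(1)$. Take $t=T$ and $v=\hat\theta/\|\hat\theta\|_{\Sigma_0}$. ∎

### A.5 Proof of Theorem 3.5

Put
$$\mu=4/\kappa,\qquad\ell=\rho/10,\qquad M=\sqrt{\ell/\mu},\qquad J=\big\lfloor\tfrac M2\log(1/\epsilon)\big\rfloor,\qquad d=2J.$$
Then $d\le r$, and we may assume $\rho,M\ge10$ and $J\ge M$. Let $q\in(0,1)$ solve $\mu q=\ell(1-q)^2$. It satisfies $e^{-1/M}\le q\le e^{-1/(2M)}$, so $\epsilon\le q^{2J}\le1/2$.

Define the tridiagonal matrix $A$ by
$$u^TAu=\mu\|u\|^2+\ell\sum_{j<d}(u_j-u_{j+1})^2+\ell(1-q)u_d^2.$$
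Then $\mu I\preceq A\preceq(\mu+4\ell)I\preceq(\rho/2)I$. Direct substitution shows that
$$A^{-1}e_1=\mathcal E\,(1,q,\dots,q^{d-1})^T,\qquad\mathcal E=\frac{1-q}\mu=\sqrt{\frac q{\ell\mu}}\ge\frac1\rho.$$
Write $u_{>J}$ for the last $J$ coordinates of $u$. We have
$$\mu\,\|(A^{-1}e_1)_{>J}\|^2=\mathcal E\,\frac{q^{2J}(1-q^{2J})}{1+q}\ge\frac{\mathcal E\epsilon}4.\tag{A.11}$$

Draw the instance (3.1). With high probability $\Sigma_0/2\preceq\Sigma\preceq2\Sigma_0$, and then $\Sigma/2$ satisfies Assumption 2. A known rescaling does not change the problem, so we work with $\Sigma$.

*The minimizer.* Apply Lemma B.1(iii) and polarization, first to $H$ given $(O,b,\Sigma)$, and then to $\Sigma$ given $(O,b)$. This gives
$$O^T\theta_*=\alpha A^{-1}e_1+o_P(1),\qquad\|\theta_*\|_H^2=\alpha(\mathcal E+1/\rho)+o_P(1),\qquad\alpha=\frac{16}{15(1-p/n)}\in[1,2].\tag{A.12}$$

*The output.* Let $\phi$ be as in Lemma 3.4. By Cauchy's estimate, its $j$-th Taylor coefficient has modulus at most $\gamma^{T+1}\rho^{-j}$. Since $(A^je_1)_{>J}=0$ for $j<J$, and $\|A\|\le\rho/2$,
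$$\|(\phi(A)e_1)_{>J}\|\le2\gamma^{T+1}2^{-J}.$$
If $T\le cT_*$ with $c$ small and $\gamma$ large, then $\gamma^{T+1}\le2^{J/2}$. Also $2^{-J/2}\le\epsilon$, because $M\ge10$. Hence, with high probability,
$$\|(O^T\hat\theta)_{>J}\|\le3\epsilon\|\hat\theta\|_{\Sigma_0}.\tag{A.13}$$

*Comparison.* Suppose that the method succeeds and the preceding high-probability events hold. By (A.1) and (A.12),
$$\|\hat\theta-\theta_*\|_{\Sigma_0}\le C\epsilon\sqrt{\mathcal E},\qquad\|\hat\theta\|_{\Sigma_0}\le C\sqrt{\mathcal E}.$$
Since $\Sigma_0\succeq\mu I$ and $\mu\le1$, (A.11)–(A.13) imply
$$\tfrac12\sqrt{\mathcal E\epsilon}-o_P(1)\le\sqrt\mu\,\|(O^T\theta_*)_{>J}\|\le\|\hat\theta-\theta_*\|_{\Sigma_0}+\|(O^T\hat\theta)_{>J}\|\le C\epsilon\sqrt{\mathcal E}.$$
This fails with high probability when $\epsilon$ is below an absolute constant. The success probability averaged over (3.1) therefore tends to zero. Conditioning on the high-probability event that Assumption 2 holds, we can select a deterministic $(\Sigma,b)$ for each $p$. ∎

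## B Useful lemmas

We write $\mathcal W(\nu,\Gamma)$ for the law of $B^TB$, where $B$ has $\nu$ independent $N(0,\Gamma)$ rows.

**Lemma B.1** ([Ver18, Mui82]). *Let $Z$ be an $a\times a'$ standard Gaussian matrix, and let $u>0$.*

*(i) If $a\ge a'$, then with probability at least $1-2e^{-u^2/2}$ all singular values of $Z$ are within $\sqrt{a'}+u$ of $\sqrt a$.*

*(ii) For a fixed symmetric matrix $B$, with probability at least $1-2e^{-u}$,*
$$\|Z^TBZ-\operatorname{tr}(B)I\|\le C\big(\|B\|_F\sqrt{a'+u}+\|B\|(a'+u)\big).$$

*(iii) If $K\sim\mathcal W(\nu,\Gamma)$ with $\Gamma\succ0$ of size $p\le\nu$, and $v\ne0$ is fixed, then $v^T\Gamma^{-1}v/v^TK^{-1}v\sim\chi^2_{\nu-p+1}$.*

Part (ii) is the Hanson–Wright inequality combined with a $1/4$-net of the unit sphere in $\mathbb R^{a'}$.

The next lemma is Bartlett's decomposition, in the adaptive form used in [BHSW20].

**Lemma B.2.** *Let $K\sim\mathcal W(\nu,\Gamma)$, with $\Gamma\succ0$ of size $p\le\nu$. Let $v_1,\dots,v_t$ be linearly independent, each determined by the earlier products $Kv_l$ and by variables independent of $K$. Let $w_1,\dots,w_t$ be their Gram–Schmidt orthonormalization in the inner product $u^T\Gamma v$, and put $\Gamma_l=\Gamma-\sum_{i\le l}\Gamma w_iw_i^T\Gamma$. Then*
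$$K=\sum_{l\le t}\zeta_l\zeta_l^T+K_t,\qquad\zeta_l=\chi_l\Gamma w_l+\xi_l.$$
*Given the first $l-1$ products, $\chi_l^2\sim\chi^2_{\nu-l+1}$ and $\xi_l\sim N(0,\Gamma_l)$ are independent. Given all $t$ products, $K_t\sim\mathcal W(\nu-t,\Gamma_t)$.*

*In particular, with $V=[v_1,\dots,v_t]$, we have $K_tV=0$ and $\sum_l\zeta_l\zeta_l^T=KV(V^TKV)^{-1}V^TK$. The vector $\xi_l$ can be generated as $(I-\sum_{i\le l}\Gamma w_iw_i^T)x$ from a fresh $x\sim N(0,\Gamma)$.*

*Proof.* We use induction, with $K_0=K$. Given the past, write $K_{l-1}=B^TB$, where $B$ has $\nu-l+1$ independent $N(0,\Gamma_{l-1})$ rows. Since $\Gamma_{l-1}w_l=\Gamma w_l$, the vector $e=Bw_l$ is standard Gaussian. The matrix $B'=B-e(\Gamma w_l)^T$ is independent of $e$ and has $N(0,\Gamma_l)$ rows. Set
$$\chi_l=\|e\|,\qquad\xi_l=B'^Te/\|e\|,\qquad K_l=B'^T\big(I-ee^T/\|e\|^2\big)B'.$$
By rotational invariance, these are independent and have the stated laws. Moreover $K_{l-1}=\zeta_l\zeta_l^T+K_l$ and $K_{l-1}w_l=\chi_l\zeta_l$. So the new product reveals exactly $(\chi_l,\xi_l)$. The remaining statements follow from $\Gamma_tV=0$ and a covariance computation. ∎

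**Lemma B.3.** *Let $k\ge1$, $s'\ge\tau>0$, $\sigma=\tau/k^2$, and $s_j=\tau(1+j/(3k))$ for $1\le j\le3k$. There are real coefficients $c_j$ for which $\pi=\psi_{s'}^2\sum_jc_j\psi_{s_j}$ satisfies (2.2).*

*Proof.* Split the indices into three sets $I_1,I_2,I_3$ of size $k$. Define
$$\alpha_l=2\sum_{j\in I_l}s_j^{-1/2},\qquad U_l(\lambda)=\frac1{\alpha_l\sqrt\lambda}\sin\Big(2\sum_{j\in I_l}\arctan\sqrt{\lambda/s_j}\Big).$$
Since $\alpha_l\ge k/\sqrt\tau$, we have $|U_l(\lambda)|\le\min\{1,\sqrt{\sigma/\lambda}\}$ for $\lambda>0$. Moreover,
$$U_l(\lambda)=\frac{\prod_{j\in I_l}(\sqrt{s_j}+\mathrm i\sqrt\lambda)^2-\prod_{j\in I_l}(\sqrt{s_j}-\mathrm i\sqrt\lambda)^2}{2\mathrm i\,\alpha_l\sqrt\lambda\,\prod_{j\in I_l}(\lambda+s_j)}.$$
Thus $U_l$ is a real rational function of $\lambda$, with $U_l(0)=1$ and $U_l(\infty)=0$. Its poles are simple and lie at $-s_j$, for $j\in I_l$.

Set $\pi=\prod_{l=1}^3(1-U_l)$. Expanding the product gives the first bound in (2.2). The function $\pi$ vanishes to order at least three at zero, so partial fractions give
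$$\frac{\pi(\lambda)(\lambda+s')^2}{\lambda^3}=\sum_{j=1}^{3k}\frac{c_j}{\lambda+s_j}.$$
This defines the $c_j$, and is equivalent to $\pi=\psi_{s'}^2\sum_jc_j\psi_{s_j}$.

It remains to bound the residues. Put $h=3k$. On $[-2\tau,-\tau]$, the polynomial $(1-U_l)\prod_{j\in I_l}(\lambda+s_j)$ has modulus at most $\tau^k+(8\tau)^k\le(9\tau)^k$. Also,
$$\prod_{i\ne j}|s_i-s_j|=(\tau/h)^{h-1}(j-1)!\,(h-j)!\ge\big(\tau/(2e)\big)^{h-1}.$$
Since $|s'-s_j|\le s'$ and $s_j\ge\tau$, we obtain $|c_j|\le(18e)^h(s'/\tau)^2$. Summing over $j$ gives $\sum_j|c_j|\le100^h(s'/\tau)^2$, which is the second bound in (2.2). ∎
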